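\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{\textbf{Algorithm}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prb}{{\rm Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{Half the MMSE Is the Optimal Truncation Depth for Additive ML Decoding
Bounds of Binary Linear Codes over AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several upper bounds on the maximum-likelihood~(ML) decoding error probability
of a binary linear code keep only the codewords of weight at most $D$ and add a
remainder that does not depend on the code. Over the additive white Gaussian
noise~(AWGN) channel with noise variance $\sigma^2$, the remainder in the bound
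of Ma, Liu and Bai vanishes when $D/n$ stays above $2Q(1/\sigma)$. In this
paper, we study the smallest remainder that is valid for every linear code of
length $n$ and every upper bound on the contribution of the retained codewords.
Fix $\sigma$, and let $\mu$ be half the minimum mean-square error~(MMSE) of an
uncoded bipolar symbol. Firstly, we prove that this remainder tends to $0$ if
$D/n\to\delta>\mu$ and to $1$ if $D/n\to\delta<\mu$. Hence the depth
$2Q(1/\sigma)$ can be divided by a factor between $4/\pi$ and $2$, and by no
more. Secondly, for $\mu<\delta<1$, the decay is exponential, with an exponent
of order exactly $(\delta-\mu)^2$. Thirdly, the least depth at which the
remainder is at most a fixed $\varepsilon\in(0,1)$ lies below $n\mu$ by an
amount of order between $n^{3/4}/\sqrt{\ln n}$ and $n^{3/4}$. The upper bounds
are explicit at every length and require no assumption on the rate or the
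minimum distance.
\end{abstract}

\section{Introduction}

The weight spectrum of a long code is seldom known beyond its first terms, so
it is useful to have performance bounds that ignore the heavy codewords. Let a
binary linear code $\mathcal{C}$ of length $n$ be used with bipolar signaling
over an AWGN channel of noise variance $\sigma^2$. Let $E$ be the ML error
event. Let $E_{\le D}$ be the event that some codeword within Hamming distance
$D$ of the transmitted one is nearer to the received vector. Building
on~\cite{Ma10}, Ma, Liu and Bai~\cite{Ma13} used Gallager's first bounding
technique~(GFBT) and a hard-decision list decoder to prove that
\begin{equation}\label{eq:MLB}
 \Prb\{E\}\le T_u(\mathcal{C}_{2d^*})+B(p_b,n,d^*+1,n).
\end{equation}
Here $\mathcal{C}_D$ is the set of codewords of weight at most $D$, and
$T_u(\mathcal{C}_D)$ is any upper bound on $\Prb\{E_{\le D}\}$. Also,
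$p_b=Q(1/\sigma)$, and $B(p,n,j,n)$ is the probability of at least $j$
successes in $n$ independent trials of success probability $p$. The remainder
in~(\ref{eq:MLB}) vanishes once the depth $D=2d^*$ exceeds $2p_bn$ by a
constant fraction. The sphere bound~(SB)~\cite{Herzberg94} and the
tangential-sphere bound~(TSB)~\cite{Poltyrev94} also truncate the spectrum, at
larger depths; see~\cite{Sason06} for a survey.

It is asked in~\cite[Sec.~II-B]{Ma13} how many terms of the spectrum have to be
counted. We answer this question for bounds of the additive
form~(\ref{eq:MLB}). The smallest number that can replace the binomial tail,
for all codes and all $T_u$, is
\begin{equation}\label{eq:Delta}
 \Delta_n(D)\stackrel{\Delta}{=}
 \max_{\mathcal{C}}\big(\Prb\{E\}-\Prb\{E_{\le D}\}\big),
\end{equation}
where the maximum runs over all binary linear codes of length $n$. We show
that, for fixed $\sigma$, $\Delta_n(D)$ drops from $1$ to $0$ at $D/n=\mu$,
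where
\begin{equation}\label{eq:mu0}
 \mu=\frac12\,\Ex\big(s-\Ex\{s\mid s+z\}\big)^2,\qquad
 s\ \mbox{uniform on }\{\pm1\},\quad z\sim\mathcal{N}(0,\sigma^2).
\end{equation}
The ratio $2p_b/\mu$ always lies between $4/\pi$ and $2$. For large $n$, we
determine $-\ln\Delta_n(D)$ up to a constant factor when
$n\mu+n^{3/4}\le D<n$. We determine $\Delta_n(D)$ up to a factor of order
$\ln n$ when $\sqrt{n\ln n}\le n\mu-D\le n^{3/4}$. In particular, the
transition takes place below $n\mu$, at a distance of $n^{3/4}$ up to a factor
$\sqrt{\ln n}$, rather than at the usual distance $\sqrt n$.

The closest earlier results concern codes with no light codewords at all. On
the binary symmetric channel~(BSC), the Johnson bound and the sharp threshold
theorem of Tillich and Z\'emor~\cite{Tillich00} show that a relative distance
above $2p(1-p)$ gives reliable decoding; see~\cite{Pernice24,Kougang26} for
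extensions. The same number is the relative weight of the typical errors of a
random code at capacity~\cite{Barg02}. Alrabiah and
Guruswami~\cite{Alrabiah26} identified its counterpart on a general channel as
the bit error rate of posterior sampling, which is $\mu$ for the AWGN channel.
They bound the mean distance between the transmitted codeword and a posterior
sample, and obtain a constant probability of correct decoding when the minimum
distance is larger. Thus the number $\mu$ and its connection with the Johnson
bound are not new. A bound on $\Delta_n(D)$, however, must cover codes with
arbitrarily many light codewords, where errors are frequent and heavy
competitors coexist with light ones. To our knowledge, the best depth
previously known for this purpose is $2p_b$, and no matching converse was
available.

Our basic idea is to split the channel output into two independent
observations. The stronger one is used to form a list. The weaker one is used
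to show that the transmitted codeword is rarely beaten by a distant member of
that list, although the list may have a large diameter.

\textbf{Structure:} Sec.~\ref{sec2} collects two packing bounds and the
properties of $\mu$. In Sec.~\ref{sec3}, we show that the depth $2p_b$ cannot
be lowered by any code-independent list of diameter at most $D$.
Sec.~\ref{sec4} gives two upper bounds on $\Delta_n(D)$, and Sec.~\ref{sec5}
gives the lower bounds. They are combined in Sec.~\ref{sec6}, where the main
result, Theorem~\ref{thm:main}, is stated. Sec.~\ref{sec7} lists numerical
values and Sec.~\ref{sec8} concludes the paper.

\section{Preliminaries}\label{sec2}

\subsection{Geometrical Properties of Packings in a Ball}

Throughout, $D$ is an integer with $0\le D<n$. For $\rho>0$, let $N(\rho)$ be
the largest number of points in a ball of squared radius $\rho$ in
$\mathbb{R}^n$ whose pairwise squared distances are at least $D+1$. The
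following estimates are classical. The first is Rankin's~\cite{Rankin55}, and
the second follows the moment method of Welch~\cite{Welch74} and
Sidel'nikov~\cite{Sidelnikov74}. We prove them in the form that we need.

\begin{lemma}\label{lem:pack}
(i) If $2\rho<D+1$, then $N(\rho)-1\le 2\rho/(D+1-2\rho)$.

(ii) Let $\alpha\ge\max\{n^{-1/2},\,1-(D+1)/(2\rho)\}$ and
$j=\lceil 15n\alpha^2+\ln(4\sqrt n)\rceil$. If $j\le n$, then
$N(\rho)\le4(n+1)^j$.
\end{lemma}

\begin{IEEEproof}
Center the ball at the origin, and let $\ul v_1,\ldots,\ul v_N$ be the points.
Part~(i) follows from
\[
 N(N-1)(D+1)\le\sum_{a,b}\|\ul v_a-\ul v_b\|^2
 \le2N\sum_a\|\ul v_a\|^2\le2N^2\rho .
\]

For~(ii), consider the unit vectors
$\ul u_a=\rho^{-1/2}(\ul v_a,\sqrt{\rho-\|\ul v_a\|^2})\in\mathbb{R}^{n+1}$.
The extra coordinate can only increase distances, so
$\langle\ul u_a,\ul u_b\rangle\le\alpha$ for $a\ne b$. Let
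$X=\langle\ul u_a,\ul u_b\rangle$ with $a$ and $b$ independent and uniform. The
Gram matrix of the tensors $\ul u_a^{\otimes j}$ has trace $N$ and rank at most
$M=\binom{n+j}{j}$, which gives $\Ex X^{2j}\ge1/M$. Moreover,
$\Ex X^{2j-1}=\|N^{-1}\sum_a\ul u_a^{\otimes(2j-1)}\|^2\ge0$. Therefore
\[
 \frac1M\le\Ex|X|^{2j-1}\le2\,\Ex\max\{X,0\}^{2j-1}
 \le2\alpha^{2j-1}+\frac2N .
\]
Since $M\le(2en/j)^j$ and $2e^2<15$, we have
$M\alpha^{2j-1}\le\sqrt n\,(2en\alpha^2/j)^j\le\sqrt n\,e^{-j}\le1/4$. It
follows that $N\le4M\le4(n+1)^j$.
\end{IEEEproof}

\subsection{The Channel and the Constant $\mu$}

Let $\mathcal{S}\subseteq\{\pm1\}^n$ be the image of $\mathcal{C}$ under
$c_i\mapsto1-2c_i$. We write $W_H$ and $d_H$ for the Hamming weight and
distance, so that $\|\ul x-\ul x'\|^2=4d_H(\ul x,\ul x')$ for bipolar vectors.
The transmitted vector $\ul s$ is uniform on $\mathcal{S}$, and the received
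vector is $\ul y=\ul s+\ul z$. The signal-to-noise ratio~(SNR) is
$\gamma\stackrel{\Delta}{=}1/\sigma^2$. Ties between distances to $\ul y$ have
probability zero and are ignored.

By linearity and symmetry, we may condition on the all-zero codeword when this
is convenient. In that case the log-likelihood ratios $\ell_i=2\gamma y_i$ are
independent $\mathcal{N}(2\gamma,4\gamma)$ variables. The likelihood of
$\ul c$ relative to the all-zero codeword is
$e^{-\langle\ul\ell,\ul c\rangle}$, where $\ul c$ is read as a real $0$--$1$
vector. For a single such variable $\ell$, define
\begin{equation}\label{eq:mu}
 q(x)\stackrel{\Delta}{=}\frac1{1+e^x},\qquad
 \mu=\mu(\gamma)\stackrel{\Delta}{=}\Ex\,q(\ell).
\end{equation}

\begin{lemma}\label{lem:mu}
(i) $\Ex\,q(\ell)^2=\mu/2$, and (\ref{eq:mu}) agrees with (\ref{eq:mu0}).

(ii) $\mu(\gamma)=\frac12e^{-\gamma/2}\,\Ex\sech(\sqrt\gamma\,g)$ with
$g\sim\mathcal{N}(0,1)$. In particular, $\mu$ is continuously differentiable on
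$(0,\infty)$ and $\mu'\le-\mu/2$.

(iii) $4/\pi\le2p_b/\mu\le2$. The ratio tends to $2$ as $\gamma\to0$ and to
$4/\pi$ as $\gamma\to\infty$.
\end{lemma}

\begin{IEEEproof}
The density of $\ell$ is $f(x)=e^{x/2-\gamma/2}f_0(x)$, where $f_0$ is the
density of $\mathcal{N}(0,4\gamma)$. Hence
$q(x)f(x)=\frac12e^{-\gamma/2}\sech(x/2)f_0(x)$. This gives~(ii), because
$\Ex\sech(\sqrt\gamma g)$ is non-increasing in $\gamma$.

The function $qf$ is even and $1-2q(x)=\tanh(x/2)$ is odd, so
$\Ex\{q(\ell)(1-2q(\ell))\}=0$. The conditional mean in~(\ref{eq:mu0}) is
$\tanh(\gamma y)$, and its squared error is distributed as $4q(\ell)^2$. This
gives~(i).

For~(iii), put $w(u)=e^{-u^2/(2\gamma)}$. The same expression for $f$ yields
\[
 \frac{\mu}{2p_b}=
 \frac{\int_0^\infty(1+e^{-2u})^{-1}w(u)e^{-u}\,{\rm d}u}
      {\int_0^\infty w(u)e^{-u}\,{\rm d}u}.
\]
The function $(1+e^{-2u})^{-1}$ increases from $1/2$, while $w$ decreases. By
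Chebyshev's association inequality, the quotient lies between $1/2$ and its
value for $w\equiv1$, which is $\pi/4$. As $\gamma\to0$ the weight concentrates
at $u=0$, and as $\gamma\to\infty$ we have $w\to1$.
\end{IEEEproof}

If $m_i=\tanh(\gamma y_i)$ for all $i$, then $\|\ul s-\ul m\|^2/4$ is
distributed as $\sum_iq(\ell_i)^2$, whatever the code. We denote its tail by
\begin{equation}\label{eq:Psi}
 \Psi(\gamma,\rho)\stackrel{\Delta}{=}
 \Prb\Big\{\sum_{i=1}^nq(\ell_i)^2>\rho\Big\}.
\end{equation}
By Lemma~\ref{lem:mu}(i) and Hoeffding's inequality,
\begin{equation}\label{eq:Hoeffding}
 \Psi\big(\gamma,\,n\mu(\gamma)/2+x\big)\le e^{-2x^2/n},\qquad x\ge0 .
\end{equation}

Given $\ul y$, we call $\ul x\in\mathcal{S}$ {\em locally optimal} if no
codeword within Hamming distance $D$ of $\ul x$ is nearer to $\ul y$. Thus
$E\setminus E_{\le D}$ is the event that $\ul s$ is locally optimal but is not
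the ML codeword. Of any two codewords, one is nearer to $\ul y$. Consequently,
distinct locally optimal codewords are at Hamming distance at least $D+1$.

\section{Limits of Lists with Bounded Diameter}\label{sec3}

The list behind~(\ref{eq:MLB}) is cut out of the code by a Hamming sphere of
diameter $2d^*$. One might hope to lower the depth by shaping this set with the
help of the soft outputs. The next proposition rules this out.

\begin{proposition}\label{prop:diam}
Let $\Lambda(\ul y)\subseteq\{\pm1\}^n$ have Hamming diameter at most $D$ for
almost every $\ul y$. Suppose that $\Prb\{\ul s\notin\Lambda(\ul y)\}\le\beta$
whichever $\ul s\in\{\pm1\}^n$ is transmitted. Then
\[
 \beta\ge\tfrac12\,B(2p_b,n,D+1,n).
\]
\end{proposition}

\begin{IEEEproof}
Take $\ul s$ uniform on $\{\pm1\}^n$. Given $\ul y$, the hard decisions are
wrong independently, with probabilities $p_i=q(2\gamma|y_i|)\le1/2$. We can
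therefore couple two samples $\ul s,\ul s'$ from the posterior, coordinate by
coordinate, so that they never both differ from the hard decision. They then
differ from each other at position $i$ with probability $2p_i$. The $p_i$ are
independent with mean $p_b$, so $d_H(\ul s,\ul s')$ is binomial with parameters
$n$ and $2p_b$. Whenever it exceeds $D$, at least one of the two samples lies
outside $\Lambda(\ul y)$.
\end{IEEEproof}

{\bf Remark.} The proposition also covers every GFBT region $\mathcal{R}$ in
which no binary vector of weight above $D$ can be nearer to $\ul y$ than the
all-zero vector. Indeed, the set
$\Lambda(\ul y)=\{\ul x:(x_iy_i)_i\in\mathcal{R}\}$ then has diameter at most
$D$ for almost every $\ul y$. The regions of the SB and the TSB are of this
kind. For all such methods, the remainder is at least $1/2-o(1)$ when
$D/n\to\delta<2p_b$. Within this class, the depth of~(\ref{eq:MLB}) is optimal.

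\section{Improved Upper Bounds on the Remainder}\label{sec4}

\subsection{Bounds Using a Degraded Observation}

Fix $0<\eta<\gamma$ and $\rho>0$, and let $\gamma'=\gamma-\eta$. As
in~\cite{Ma13}, we analyze a suboptimal decoder that is not meant to be
implemented.

\begin{algorithm}{(A soft list decoder)}\label{alg}
\begin{enumerate}
\item[S1.] Add to $\ul y$ independent Gaussian noise of variance
$1/\gamma'-1/\gamma$ per coordinate, and call the result $\ul y'$. Put
$m_i=\tanh(\gamma'y'_i)$.
\item[S2.] Form the list
$\mathcal{L}=\{\ul x\in\mathcal{S}:\|\ul x-\ul m\|^2\le4\rho\}$.
\item[S3.] Output the member $\hat{\ul x}$ of $\mathcal{L}$ that is nearest to
$\ul y$. Report a failure if $\mathcal{L}$ is empty.
\end{enumerate}
\end{algorithm}

Define $\ul y''$ by $\gamma\ul y=\gamma'\ul y'+\eta\ul y''$. A computation of
covariances shows that $\ul y'-\ul s$ and $\ul y''-\ul s$ are independent white
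Gaussian vectors, independent of $\ul s$, with variances $1/\gamma'$ and
$1/\eta$. The list depends only on $\ul y'$. The purpose of Step~S1 is to keep
the observation $\ul y''$ in reserve for the following lemma.

\begin{lemma}\label{lem:key}
Let $\ul X$ have a distribution $P$ on a finite subset of $\mathbb{R}^n$, and
let $\ul Y=\sqrt\eta\,\ul X+\ul g$ with $\ul g$ an independent standard
Gaussian vector. Let $\hat{\ul x}(\ul Y)$ be a point of that subset. Let
$\mathcal{B}(\ul Y)$ be a set of at most $b$ other points, none of which has a
larger posterior probability than $\hat{\ul x}(\ul Y)$. Then
\[
 \Ex\Big\{\one\{\ul X\in\mathcal{B}(\ul Y)\}\,
 \exp\Big(-\frac\eta2\langle\ul X,\hat{\ul x}(\ul Y)\rangle\Big)\Big\}
 \le\sqrt{b/2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\nu$ be the standard Gaussian measure, and put
$e_{\ul x}(\ul Y)=\exp(\sqrt\eta\langle\ul x,\ul Y\rangle-\eta\|\ul x\|^2/2)$.
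This is the density of $\ul Y$ given $\ul X=\ul x$, with respect to $\nu$. We
have
\begin{equation}\label{eq:product}
 e_{\ul x}\,e_{\ul x'}\,e^{-\eta\langle\ul x,\ul x'\rangle}=e_{\ul x+\ul x'} .
\end{equation}
The function $G=\sum_{\ul x,\ul x'}P(\ul x)P(\ul x')e_{\ul x+\ul x'}$ satisfies
$\int G\,{\rm d}\nu=1$.

Fix $\ul Y$. For $\ul x\in\mathcal{B}$ we have
$P(\ul x)e_{\ul x}\le P(\hat{\ul x})e_{\hat{\ul x}}$. By~(\ref{eq:product}) and
the Cauchy--Schwarz inequality,
\[
 \sum_{\ul x\in\mathcal{B}}P(\ul x)e_{\ul x}\,
 e^{-\frac\eta2\langle\ul x,\hat{\ul x}\rangle}
 \le\sum_{\ul x\in\mathcal{B}}
 \sqrt{P(\ul x)P(\hat{\ul x})\,e_{\ul x+\hat{\ul x}}}
 \le\sqrt{bG/2}.
\]
The factor $1/2$ appears because both $(\ul x,\hat{\ul x})$ and
$(\hat{\ul x},\ul x)$ occur in $G$. Integrating with respect to $\nu$ and using
$\int\sqrt G\,{\rm d}\nu\le1$ completes the proof.
\end{IEEEproof}

{\bf Remark.} The lemma says that a more likely competitor rarely has a large
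negative inner product with the true point. In this it resembles Talagrand's
positivity principle for spin glasses (see~\cite{Panchenko07}), which we do not
use.

\begin{theorem}\label{thm:up1}
For $0<\eta<\gamma$ and $0<2\rho<D+1$, every binary linear code satisfies
\begin{equation}\label{eq:up1}
 \Prb\{E\}\le\Prb\{E_{\le D}\}+\Psi(\gamma-\eta,\rho)
 +\sqrt{\frac{\rho}{D+1-2\rho}}\;e^{-\eta(D+1-2\rho)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since ML decoding is optimal, it suffices to bound the error probability of
Algorithm~\ref{alg}. An error falls into one of three cases.

{\em Case 1}. $\ul s\notin\mathcal{L}$. This has probability
$\Psi(\gamma',\rho)$.

{\em Case 2}. $\ul s$ is not locally optimal. This is the event $E_{\le D}$.

{\em Case 3}. $\ul s$ belongs to the set $\mathcal{B}$ of locally optimal
members of $\mathcal{L}$ other than $\hat{\ul x}$.

Every member of $\mathcal{B}$ is farther from $\ul y$ than $\hat{\ul x}$, and
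hence is at Hamming distance at least $D+1$ from $\hat{\ul x}$. So all pairwise
Hamming distances in $\mathcal{B}\cup\{\hat{\ul x}\}$ are at least $D+1$. After
scaling by $1/2$, Lemma~\ref{lem:pack}(i) gives
$|\mathcal{B}|\le b\stackrel{\Delta}{=}2\rho/(D+1-2\rho)$. Moreover, in Case~3,
\begin{eqnarray}
 -\tfrac12\langle\ul s-\ul m,\hat{\ul x}-\ul m\rangle
 &=&d_H(\ul s,\hat{\ul x})-\tfrac14\|\ul s-\ul m\|^2
    -\tfrac14\|\hat{\ul x}-\ul m\|^2\nonumber\\
 &\ge&D+1-2\rho.\label{eq:negative}
\end{eqnarray}

Now condition on $\ul y'$, which fixes $\ul m$ and $\mathcal{L}$. If
$\mathcal{L}$ is empty, Case~3 cannot occur. Otherwise, put
$\ul X=\ul s-\ul m$ and $\ul Y=\sqrt\eta(\ul y''-\ul m)$, and let $P$ be the
conditional distribution of $\ul X$. The posterior probability of a codeword
$\ul x$ given $(\ul y',\ul y'')$ is proportional to
$e^{\gamma\langle\ul x,\ul y\rangle}$. Hence Lemma~\ref{lem:key} applies to
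$\hat{\ul x}-\ul m$ and $\mathcal{B}-\ul m$. Together
with~(\ref{eq:negative}), it bounds the conditional probability of Case~3 by
$\sqrt{b/2}\,e^{-\eta(D+1-2\rho)}$. Averaging over $\ul y'$
gives~(\ref{eq:up1}).
\end{IEEEproof}

{\bf Remark.} The last two terms of~(\ref{eq:up1}) do not involve the code.
They can replace the binomial tail in~(\ref{eq:MLB}) for any $T_u$, and can be
minimized over $\eta$ and $\rho$. We do not claim that they are smaller than
the binomial tail for all parameters; one may use whichever is smaller.

\subsection{Bounds Using the Radial Noise Component}

Theorem~\ref{thm:up1} is useful only when $D>n\mu$. The next bound decays more
slowly, but remains effective somewhat below $n\mu$. As in the tangential
bound~\cite{Berlekamp80} and the TSB, we single out the noise component along
the transmitted vector.

\begin{theorem}\label{thm:up2}
Let $\kappa=\sqrt n/\big((D+1)\sqrt{8\pi\gamma}\big)$. For every $\rho>0$,
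\begin{equation}\label{eq:up2}
 \Delta_n(D)\le\Psi(\gamma,\rho)
 +\kappa\Big(1+\ln\big(1+N(\rho)/\kappa\big)\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $m_i=\tanh(\gamma y_i)$. Let $\mathcal{A}(\ul y)$ be the set of locally
optimal codewords $\ul x$ with $\|\ul x-\ul m\|^2\le4\rho$, so that
$|\mathcal{A}(\ul y)|\le N(\rho)$. Let $A$ be the event
$\{\ul s\in\mathcal{A}(\ul y)\}$. Then
\[
 \Prb\{E\setminus E_{\le D}\}\le\Psi(\gamma,\rho)+\Prb\{A\cap E\}.
\]
Let $Z$ be the reciprocal of the posterior probability of the transmitted
codeword. Conditioning on $\ul y$ gives
$\Ex\{\one_AZ\}=\Ex|\mathcal{A}(\ul y)|\le N(\rho)$. Hence, for $u>0$,
\begin{equation}\label{eq:Markov}
 \Prb\{A,\ \ln Z>u\}\le N(\rho)e^{-u}.
\end{equation}

By symmetry, we may now assume that the all-zero codeword is transmitted. Then
$Z=\sum_{\ul c\in\mathcal{C}}e^{-\langle\ul\ell,\ul c\rangle}$. If no codeword
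has weight above $D$, then $A\cap E$ is empty. Otherwise, define
\[
 U(\ul\ell)=\max_{\ul c\in\mathcal{C}:\,W_H(\ul c)>D}
 \frac{-\langle\ul\ell,\ul c\rangle}{W_H(\ul c)} .
\]
On $A\cap E$, we have $U>0$ and $\ln Z\ge(D+1)U$.

Let $\bar\ell=n^{-1}\sum_i\ell_i$. This variable is
$\mathcal{N}(2\gamma,4\gamma/n)$ and is independent of
$\ul\ell^\perp=(\ell_i-\bar\ell)_i$. Since
$U(\ul\ell)=U(\ul\ell^\perp)-\bar\ell$, the variable $U$ has a density bounded
by $\sqrt{n/(8\pi\gamma)}$. Therefore, by~(\ref{eq:Markov}),
\[
 \Prb\{A\cap E\}\le\Prb\{0<(D+1)U\le u\}+N(\rho)e^{-u}
 \le\kappa u+N(\rho)e^{-u}.
\]
Taking $u=\ln(1+N(\rho)/\kappa)$ completes the proof.
\end{IEEEproof}

\section{Lower Bounds on the Remainder}\label{sec5}

We look for a code that fails under ML decoding although its light codewords
are harmless. In this section, the all-zero codeword is transmitted. For
$h\ge0$, define
\[
 I_h\stackrel{\Delta}{=}\sum_{i=1}^n\ln\big(1+e^{-\ell_i-h}\big).
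\]
For real $v$, the region $\mathcal{R}=\{\ul\ell:I_h+hD\le v\}$ is invariant
under permutations of the coordinates. The GFBT therefore gives
\begin{equation}\label{eq:T}
 \Prb\{E_{\le D}\}\le T\stackrel{\Delta}{=}
 \sum_{d=1}^DA_d\,\Prb\{\ell_1+\cdots+\ell_d<0,\ \ul\ell\in\mathcal{R}\}
 +\Prb\{\ul\ell\notin\mathcal{R}\},
\end{equation}
where $A_d$ is the number of codewords of weight $d$. The bound $T$ depends on
the code only through $A_1,\ldots,A_D$.

The first part of the next lemma is a form of the converse of Verd\'u and
Han~\cite{Verdu94}. The second is a random coding argument restricted to light
codewords.

\begin{lemma}\label{lem:random}
Let $r\ge0$ be an integer.

(i) Every code defined by $r$ parity checks satisfies, for every real $u$,
\[
 1-\Prb\{E\}\le\Prb\{I_0\le u\}+2^re^{-u}.
\]

(ii) For given $h$ and $v$, some code defined by $r$ parity checks satisfies
\[
 T\le\Prb\{I_h+hD>v\}+2^{-r}e^{v}.
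\]
\end{lemma}

\begin{IEEEproof}
(i) Condition on the magnitudes $|\ell_i|$. The sign pattern of $\ul\ell$ then
has probability $\prod_i(1+e^{-\ell_i})^{-1}=e^{-I_0}$. Flipping the signs on
the support of a nonzero codeword $\ul c$ reverses the sign of
$\langle\ul\ell,\ul c\rangle$. So at most one pattern in each coset leads to
correct decoding. There are at most $2^r$ cosets, and each pattern with
$I_0>u$ has probability below $e^{-u}$.

(ii) Choose the parity checks independently and uniformly. Then $A_d$ has mean
$2^{-r}\binom nd$ for $d\ge1$. The average of the sum in~(\ref{eq:T}) is thus
$2^{-r}\Ex\{\one_{\mathcal{R}}J\}$, where $J$ counts the binary vectors $\ul c$
with $1\le W_H(\ul c)\le D$ and $\langle\ul\ell,\ul c\rangle<0$. On
$\mathcal{R}$,
\[
 J\le\sum_{\ul c\in\{0,1\}^n}
 e^{-\langle\ul\ell,\ul c\rangle+h(D-W_H(\ul c))}=e^{I_h+hD}\le e^v .
\]
Some code does at least as well as the average.
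\end{IEEEproof}

\begin{theorem}\label{thm:low}
Let $D=n\mu-t$ with $t>0$, and put $\tau=t^2/n$ and $h=4t/n$. There exist a
linear code and a value of $v$ such that
\begin{eqnarray}
 \Prb\{E\}-T&\ge&1-\Prb\Big\{I_0-\Ex I_0\le-\frac\tau2\Big\}
 -\Prb\Big\{I_h-\Ex I_h>\frac\tau2\Big\}-3e^{-\tau/2}\label{eq:low1}\\
 &\ge&1-2\exp\Big(-\frac{t^4}{32\gamma n^3}\Big)
 -3\exp\Big(-\frac{t^2}{2n}\Big).\label{eq:low2}
\end{eqnarray}
Both expressions are therefore lower bounds on $\Delta_n(D)$.
\end{theorem}

\begin{IEEEproof}
Let $H=\Ex I_0$. The function $\ln(1+e^{-x})$ has derivative $-q(x)$, and its
second derivative is at most $1/4$. Hence
\[
 0\le\Ex I_h+hD\le H-n\mu h+\frac{nh^2}8+hD=H-2\tau .
\]
Choose $r=\lfloor(H-\tau)/\ln2\rfloor\ge0$, $u=H-\tau/2$ and $v=H-3\tau/2$.
Then $2^re^{-u}\le e^{-\tau/2}$ and $2^{-r}e^v\le2e^{-\tau/2}$. Applying both
parts of Lemma~\ref{lem:random} to the code of part~(ii)
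gives~(\ref{eq:low1}).

For a $K$-Lipschitz function of a standard Gaussian vector, a deviation of $x$
from the mean in a given direction has probability at most
$e^{-x^2/(2K^2)}$~\cite[Ch.~5]{Boucheron13}. As functions of $\ul z/\sigma$,
both $I_0$ and $I_h$ are $2\sqrt{\gamma n}$-Lipschitz. This
gives~(\ref{eq:low2}).
\end{IEEEproof}

{\bf Remark.} The theorem does not depend on taking the exact value of
$\Prb\{E_{\le D}\}$ as $T_u$. It already holds for the bound~(\ref{eq:T}),
which uses the truncated weight spectrum alone.

\section{The Optimal Truncation Depth}\label{sec6}

The results of the last two sections combine into the main theorem.

\begin{theorem}\label{thm:main}
Fix $\sigma>0$. There are positive constants $a_1$, $a_2$ and $n_0$, depending
only on $\sigma$, with the following property. Let $n\ge n_0$, let $0\le D<n$,
and put $t=|D-n\mu|$.

(a) If $D\ge n\mu+n^{3/4}$, then
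\[
 \exp(-a_2t^2/n)\le\Delta_n(D)\le\exp(-a_1t^2/n).
\]

(b) If $D<n\mu$ and $\sqrt{n\ln n}\le t\le n^{3/4}$, then
\[
 a_1\frac{t^2}{n^{3/2}}\le\Delta_n(D)\le a_2\frac{t^2\ln n}{n^{3/2}} .
\]

(c) If $D<n\mu$, then $\Delta_n(D)\ge1-5\exp(-a_1t^4/n^3)$.
\end{theorem}

\begin{IEEEproof}
All implied constants depend only on $\sigma$. Part~(c) follows
from~(\ref{eq:low2}) and $t\le n$.

{\em Upper bound in (a)}. Let $L$ be the maximum of $|\mu'|$ on
$[\gamma/2,\gamma]$, and let $a=\min\{\gamma/2,1/(4L)\}$. Apply
Theorem~\ref{thm:up1} with $\eta=at/n$ and $\rho=n\mu/2+t/4$. Then
$n\mu(\gamma-\eta)\le n\mu+t/4$, so $\rho$ exceeds $n\mu(\gamma-\eta)/2$ by at
least $t/8$. Also, $D+1-2\rho=t/2+1$ and $\rho<n$. By~(\ref{eq:Hoeffding}),
\[
 \Delta_n(D)\le e^{-t^2/(32n)}+\sqrt n\,e^{-at^2/(2n)} .
\]
Since $t^2/n\ge\sqrt n$, the prefactors can be absorbed for large $n$.

{\em Lower bound in (a)}. Fix $K\ge1$ such that
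$2e^{-K^4/(32\gamma)}+3e^{-K^2/2}\le1/2$.

Suppose first that $(K+1)t/n\le\mu(\gamma/4)-\mu(\gamma)$. Choose
$\gamma_1\in[\gamma/4,\gamma)$ with $\mu(\gamma_1)=\mu+(K+1)t/n$. Then
$n\mu(\gamma_1)-D=Kt\ge Kn^{3/4}$. By Theorem~\ref{thm:low} at SNR $\gamma_1$,
some code has $\Prb\{E\setminus E_{\le D}\}\ge1/2$ at that SNR.

Given the all-zero codeword, this event is unchanged by positive scaling of
$\ul y$. It is thus a fixed set whose probability is evaluated under
$\mathcal{N}(\sqrt{\gamma_1},1)^{\otimes n}$ at SNR $\gamma_1$, and under
$\mathcal{N}(\sqrt\gamma,1)^{\otimes n}$ at SNR $\gamma$. By the
Neyman--Pearson lemma,
\[
 \Delta_n(D)\ge Q\big(\sqrt n\,(\sqrt\gamma-\sqrt{\gamma_1})\big).
\]
Lemma~\ref{lem:mu}(ii) gives $\gamma-\gamma_1\le2(K+1)t/(n\mu)$, so the
argument of $Q$ is $O(t/\sqrt n)$. As $t/\sqrt n\ge1$, we obtain
$-\ln\Delta_n(D)=O(t^2/n)$.

In the remaining case, $t/n$ is bounded below by a positive constant. The
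repetition code of length $n>D$ gives $\Delta_n(D)\ge Q(\sqrt{n\gamma})$, and
so $-\ln\Delta_n(D)=O(n)=O(t^2/n)$.

{\em Upper bound in (b)}. Apply Theorem~\ref{thm:up2} with
$\rho=(n\mu+t)/2$. By~(\ref{eq:Hoeffding}),
$\Psi(\gamma,\rho)\le e^{-t^2/(2n)}\le n^{-1/2}$. The choice
$\alpha=2t/(n\mu)$ is admissible in Lemma~\ref{lem:pack}(ii). Since
$\ln n\le t^2/n\le\sqrt n$, it gives $j=O(t^2/n)$, and $j\le n$ for large $n$.
Thus $\ln N(\rho)=O(t^2n^{-1}\ln n)$. Finally, $\kappa$ is of order
$n^{-1/2}$, and the claim follows from~(\ref{eq:up2}).

{\em Lower bound in (b)}. We use~(\ref{eq:low1}), where
$\ln n\le\tau\le\sqrt n$, and $h\le1$ for large $n$. For $h\in[0,1]$, the
summands of $I_h$ have uniformly bounded third moments. Their variance is a
positive continuous function of $h$. It is at most $4\gamma$, because each
summand is a $1$-Lipschitz function of $\ell_i$. The Berry--Esseen theorem
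therefore approximates both probabilities in~(\ref{eq:low1}) by Gaussian tails
with a uniform error $O(n^{-1/2})$, and gives
\[
 \Delta_n(D)\ge1-2Q\Big(\frac{\tau}{4\sqrt{\gamma n}}\Big)-O(n^{-1/2}).
\]
The argument of $Q$ is bounded, so $1-2Q(\cdot)$ is at least a constant times
$\tau/\sqrt n=t^2/n^{3/2}$. Since $\tau\ge\ln n$, this term dominates the error
for large $n$.
\end{IEEEproof}

\begin{corollary}\label{cor}
Fix $\sigma>0$.

(i) For fixed $\delta\in(0,1)$, $\Delta_n(\lfloor\delta n\rfloor)$ tends
exponentially fast to $0$ if $\delta>\mu$, and to $1$ if $\delta<\mu$.

(ii) For fixed $\varepsilon\in(0,1)$, let $D_n(\varepsilon)$ be the least $D$
with $\Delta_n(D)\le\varepsilon$. There are positive constants $a_3$ and $a_4$,
depending only on $\sigma$ and $\varepsilon$, such that for all large $n$,
\[
 n\mu-a_4\,n^{3/4}\le D_n(\varepsilon)\le
 n\mu-a_3\,\frac{n^{3/4}}{\sqrt{\ln n}} .
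\]
\end{corollary}

\begin{IEEEproof}
Part~(i) follows from parts~(a) and~(c) of Theorem~\ref{thm:main}. For~(ii),
choose $a_4$ with $5e^{-a_1a_4^4}<1-\varepsilon$. By part~(c), every
$D\le n\mu-a_4n^{3/4}$ has $\Delta_n(D)>\varepsilon$. Next choose $a_3$ with
$a_2a_3^2<\varepsilon$. By part~(b), the depth
$D=\lfloor n\mu-a_3n^{3/4}/\sqrt{\ln n}\rfloor$ has
$\Delta_n(D)\le\varepsilon$ for large $n$.
\end{IEEEproof}

{\bf Remark.} The scale $n^{3/4}$ has a simple informal explanation. For a
random code to fail with probability close to $1$, a typical received vector
must have $e^{\Omega(\sqrt n)}$ competitors. Their weights fluctuate by about
$\sqrt n$ around $n\mu$. The lightest of them therefore lies about
$\sqrt n\cdot n^{1/4}$ below $n\mu$.

\section{Numerical Results}\label{sec7}

Table~\ref{tab} compares the relative depths $D/n$ above which the remainders
vanish. The SB keeps the weights up to the squared radius of its sphere, which
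must contain the typical noise; its depth is $\sigma^2$. The TSB keeps the
weights up to $n\sin^2\theta$, where the half-angle $\theta$ of its cone must
satisfy $\tan\theta>\sigma$; its depth is $\sigma^2/(1+\sigma^2)$. A depth of
$1$ means that nothing is discarded. The last column is evaluated from
Lemma~\ref{lem:mu}(ii). These are asymptotic thresholds, and the table makes no
claim about short codes.

\begin{table}[h]
\centering
\caption{Relative depths above which the remainder vanishes}\label{tab}
\begin{tabular}{c|cccc}
\hline
$\sigma$ & SB & TSB & Bound~(\ref{eq:MLB}): $2p_b$ & Optimal: $\mu$\\
\hline
$2$   & $1$     & $0.800$ & $0.617$  & $0.398$\\
$1$   & $1$     & $0.500$ & $0.317$  & $0.225$\\
$1/2$ & $0.250$ & $0.200$ & $0.0455$ & $0.0343$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec8}

We have determined how far the truncation in the bound of Ma, Liu and Bai can
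be pushed at a fixed SNR. Their relative depth $2Q(1/\sigma)$ is optimal among
code-independent lists of diameter at most $D$. For a code-independent additive
remainder that is valid with every $T_u$, the optimal relative depth is half
the MMSE, which is smaller by a factor between $4/\pi$ and $2$.

Three points are left open. The exponent in Theorem~\ref{thm:main}(a) is known
only up to a constant factor. The two sides of Theorem~\ref{thm:main}(b) differ
by a factor of order $\ln n$, which enters through the packing bound of
Lemma~\ref{lem:pack}(ii). Finally, our lower bounds concern the additive
form~(\ref{eq:MLB}) with a sufficiently tight $T_u$, such as~(\ref{eq:T}). They
do not exclude a smaller depth for one particular looser $T_u$, such as the
conventional union bound, or for bounds that use the truncated spectrum in
another way.

\end{document}
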